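# LIMITS OF LOCAL-TIME ESTIMATION FOR A CLASS OF PIECEWISE-DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary ergodic piecewise-deterministic Markov processes with positive drift and downward jumps. Fujii (2013) estimated their stationary density and jump intensity by statistics that depend only on the local time and the endpoints of the path. We ask how much more these data can give. Suppose that the level crossing intensity is positive, is locally absolutely continuous, and satisfies a tail condition. We compare the process with the one that has the same drift, jump intensity, and stationary density, but memoryless jumps. The law of the data is either contiguous or asymptotically singular to its memoryless counterpart, and we give a necessary and sufficient condition for the first case. Over the processes satisfying it, the jump size distribution cannot be estimated consistently from these data. Secondly, we treat the stress release process with intensity $e^x$ and independent jump sizes from a Hölder class of order $\kappa$. Here the minimax sup-norm rate for the jump size distribution is $(\log T)^{-\kappa-1}$, whereas the sample path gives $T^{-1/2}$.

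*Keywords:* Piecewise-deterministic Markov process; local time; contiguity; minimax lower bound; permanent; broken sample

2020 Mathematics Subject Classification: Primary 62G20; Secondary 60J55, 62M05

## 1. Introduction

Let $X$ be a stationary piecewise-deterministic Markov process (PDMP) that rises at speed $\mu$, jumps with intensity $\lambda$, and falls by an amount with conditional distribution $J$. Write $f$ for its stationary density. Starting from the Rice formula of Borovkov and Last (2008), Fujii and Nishiyama (2012) and Fujii (2013) based nonparametric inference for such processes on the local time. Theorems 1–3 of Fujii (2013) give uniformly consistent estimators of $f$, $\lambda$, and $J$. The first two are functions of the local time and the endpoints of the path. The third also uses the size of each jump. Other work on jump rates and jump kernels, such as Azaïs (2014), Krell and Schmisser (2021), and Azaïs and Denis (2025), uses the ordered sequence of jumps.

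Our purpose is to find how far the local time alone can go. For a scalar diffusion with known diffusion coefficient, the local time and the endpoints are sufficient for a smooth drift, by the formulae of Girsanov and Itô. For a PDMP they reveal every level from which a jump starts and every level at which a jump ends, but not which start belongs to which end. Since these levels are observed exactly, one might hope that enough of the pairing survives to estimate $J$.

Theorem 1 decides when this hope fails. Under two assumptions on $(\mu,\lambda,f)$, the law of the local time is contiguous to that of the process with memoryless jumps if and only if an explicit integral is finite and the jumps are indecomposable. Otherwise the two laws are asymptotically singular. Over the processes of the first kind, a characteristic can be estimated consistently from the local time only if it is determined by $\mu$, $\lambda$, and $f$. Theorem 2 concerns a stress release model in which $f$ does determine $J$, and shows that the optimal rate is nevertheless logarithmic.

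The closest earlier work is on the *broken sample problem*, in which independent and identically distributed (i.i.d.) pairs are observed without their pairing. Bai and Hsing (2005) showed that dependence cannot be detected consistently if the $\chi^2$-information of a pair is finite and its maximal correlation is below 1. Jiao, Wu and Xu (2025) proved the converse. Our criterion reduces to theirs when every jump crosses one fixed level. In general, successive jumps are dependent, the reference law is not a product, and the $\chi^2$-information can be infinite in the contiguous case.

We borrow the cycle expansion of a squared permanent from Bai and Hsing, and the use of Gaussian limits for the converse from Jiao, Wu and Xu. Reading crossing counts as a branching population indexed by level follows Lambert (2010). The main additional steps are a second moment formula for the local time (Lemma 4), a determinant inequality (Lemma 2), and a truncation that balances the two (Lemma 5).

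## 2. Model and assumptions

We use the model of Fujii (2013):
$$X_t=X_0+\int_0^t\mu(X_s)\,ds-\sum_{T_i\le t}Z_i. \tag{1}$$
The known drift $\mu$ is continuous, satisfies $\inf\mu>0$, and has a unique global flow. The intensity $\lambda$ is locally bounded, with $\int_0^\infty\lambda/\mu=\infty$. Given $X_{T_i-}=x$, the size $Z_i>0$ has distribution function $J(x,\cdot)$. The process is stationary and ergodic, and $\int\lambda f<\infty$.

We call $x_i=X_{T_i-}$ a *take-off point* and $y_i=X_{T_i}$ a *landing point*. Let $K(x,dy)$ be the law of $y_i$ given $x_i=x$, and put
$$h=\lambda/\mu,\qquad \nu=\mu f,\qquad \alpha=\lambda f,\qquad \Pi(dx,dy)=\alpha(x)\,dx\,K(x,dy).$$
Rice's formula, in the form (10) of Fujii (2013), states that
$$\nu(z)=\Pi\{(x,y):y\le z<x\}. \tag{2}$$
Thus $\nu$ is bounded and vanishes at $\pm\infty$. Throughout, we assume the following.

**(A1)** The function $\nu$ is positive and locally absolutely continuous on $\mathbb R$.

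**(A2)** $\sup_z\nu(z)\,\big|\int_0^z h/\nu\big|<\infty$.

By (2), the second marginal of $\Pi$ has density $\beta=\alpha+\nu'$. Set $\rho=\beta/\nu$, $\gamma=\alpha+\beta$, and $\nu_0=\nu(0)$. Then
$$\nu'=\beta-\alpha=(\rho-h)\nu, \tag{3}$$
so $\int_{-\infty}^0\rho=\infty$. Since $\gamma/\nu^2=2h/\nu-(1/\nu)'$, assumption (A2) gives
$$\Big|\int_0^z\gamma/\nu^2\Big|\le C/\nu(z). \tag{4}$$
Until Theorem 2, constants $C$ depend only on $(\mu,\lambda,f)$, and constants $C_\varepsilon$ may also depend on $\varepsilon$.

A *flux* is any measure on $\{y<x\}$ with marginal densities $\alpha$ and $\beta$. Every flux defines a PDMP with the same $(\mu,\lambda,f)$. Indeed, (3) gives $\nu(x)=\int_{-\infty}^x\beta(y)\exp(-\int_y^xh)\,dy$. Hence the flow started from $\beta$ has occupation density $f$ up to its first jump and takes off according to $\alpha$. So $\beta$ is invariant for the landing points, and $f$ is stationary.

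Because $\nu>0$, level 0 is accessible from every point. The stationary process therefore visits 0 infinitely often, and these visits split it into i.i.d. *cycles*. A cycle has mean length $1/\nu_0$, and its jumps have mean measure $\Pi/\nu_0$.

The *memoryless flux* is $\Pi_0=\alpha(x)k_0(x,y)\,dx\,dy$, where
$$k_0(x,y)=\rho(y)\exp\Big(-\int_y^x\rho\Big)\mathbf 1_{\{y<x\}}. \tag{5}$$
Under it, a fall stops at level $y$ with hazard $\rho(y)$, wherever it began. It is a flux because $\alpha(x)k_0(x,y)=\beta(y)h(x)\exp(-\int_y^xh)$ for $y<x$.

If $\Pi=\alpha(x)k(x,y)\,dx\,dy$ for a transition density $k$, put
$$\Delta=\iint_{\{\beta(y)>0\}}\frac{\alpha(x)}{\beta(y)}\{k(x,y)-k_0(x,y)\}^2\,dx\,dy. \tag{6}$$
In this case $\Pi\ll\Pi_0$, and we take $k=0$ wherever $k_0=0$. If $\Pi$ has no density, put $\Delta=\infty$.

**Definition 1.** A flux $\Pi$ is *decomposable* if there are Borel sets $F,F'$ with $0<\int_F\alpha<\int\alpha$ such that $\mathbf 1_F(x)=\mathbf 1_{F'}(y)$ for $\Pi$-almost all $(x,y)$. It is *regular* if it is not decomposable and $\Delta<\infty$.

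**Example 1.** Let $\mu=1$, $\lambda=\mathbf 1_{(0,\infty)}$, and $f(x)=e^{-|x|}/2$. Each cycle has one jump, and the pairs $(x_i,y_i)$ of the complete cycles are i.i.d. with an arbitrary copula. Here $\Pi_0$ is a product measure and $\Delta$ is the $\chi^2$-information. This is the broken sample problem with a random sample size.

**Example 2.** Let $\mu=1$ and $\lambda(x)=e^x$. Let the sizes be i.i.d. with finite mean and tail $\bar J$. This stress release process has a stationary ergodic version (see Last (2004)), and (2) becomes
$$f(z)=\int_0^\infty\alpha(z+t)\bar J(t)\,dt. \tag{7}$$

Both assumptions hold. The landing measure is a convolution with $\alpha$, so $f$ is absolutely continuous and $f(z)\exp(e^z)$ is nondecreasing. Choose $d>0$ with $\bar J(2d)>0$. By (7), $f\ge\bar J(2d)\int_z^{z+d}\alpha$ on $[z-d,z]$. This gives $f>0$, and the monotonicity then gives (A2) on the negative half-line. It also gives $\int_{z-d}^z\alpha\ge2\int_z^{z+d}\alpha$ for large $z$. Hence $f(z)$ is comparable to $\int_z^\infty\alpha$ for $z>0$, and integrating $h/\nu=\alpha/f^2$ gives (A2) there.

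For standard exponential sizes, $f(x)=\exp(x-e^x)$, $\rho=1$, and $\Pi=\Pi_0$. The $\chi^2$-information of this flux is infinite.

## 3. Local time of the PDMP

The local time is $\Lambda_T(z)=\#\{0\le t<T:X_t=z\}/\mu(z)$, and our observation is
$$\mathcal O_T=\big(X_0,\ X_T,\ (\Lambda_T(z))_{z\in\mathbb R}\big).$$
For a finite collection of jumps, write
$$N(z)=\#\{i:y_i\le z<x_i\}=\#\{i:y_i\le z\}-\#\{i:x_i\le z\}.$$
For the jumps in $[0,T]$, we have $\mu(z)\Lambda_T(z)=N(z)+\mathbf 1_{\{X_T>z\}}-\mathbf 1_{\{X_0>z\}}$. The take-off and landing points are almost surely distinct, since both marginals of $\Pi$ have densities. Thus $\mathcal O_T$ is equivalent to the endpoints together with the two unordered sets $\{x_i\}$ and $\{y_i\}$.

We first introduce an operator that measures the memory of the jumps. Write $\|\cdot\|_\alpha$ for the norm of $L^2(\alpha)$, and similarly for $\beta$ and $\gamma$. For $\psi\in L^2(\beta)$, let
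$$A\psi(x)=\int\psi(y)K(x,dy),\qquad V\psi(z)=\frac1{\nu(z)}\int\psi(y)\mathbf 1_{\{y\le z<x\}}\,d\Pi,$$
and put
$$\Phi=V\psi,\qquad v=\psi-\Phi,\qquad u=A\psi-\Phi. \tag{8}$$
Adding a constant to $\psi$ changes neither $u$ nor $v$. The map $\psi\mapsto v$ is an analogue of the hazard transformation of Efron and Johnstone (1990).

**Lemma 1.** *The relation $Bv=u$ defines a contraction $B:L^2(\beta)\to L^2(\alpha)$ with the following properties.*

*(i) If $v$ vanishes on $(-\infty,a)$, then so does $Bv$.*

*(ii) Its Hilbert–Schmidt norm satisfies $C^{-1}\Delta\le\|B\|_{\rm HS}^2\le C\Delta$.*

*(iii) The flux is regular if and only if $\|B\|_{\rm HS}<\infty$ and $\|B\|<1$.*

*Proof.* Substitute $s=\int_0^z\gamma/\nu^2$, so that $\gamma\,dz=\nu^2ds$ and $\nu\le C/|s|$ by (4). Hardy's inequality gives the first of the bounds
$$\Big\|\int_0^\cdot \frac{g\gamma}{\nu}\Big\|_\gamma\le C\|g\|_\gamma,\qquad \Big\|\frac1\nu\int_{-\infty}^\cdot g\gamma\Big\|_\gamma\le C\|g\|_\gamma. \tag{9}$$
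The second holds when $\int g\gamma=0$, and follows by taking adjoints.

We have $\nu\Phi(z)=\int_{-\infty}^z(\beta\psi-\alpha A\psi)$. Therefore $\|\Phi\|_\gamma\le C\|\psi\|_\beta$, and (3) yields
$$\Phi'=\rho v-hu,\qquad(\nu\Phi^2)'=\beta(\psi^2-v^2)-\alpha\{(A\psi)^2-u^2\}. \tag{10}$$
By Jensen's inequality, $\nu\Phi^2(z)\le\int\psi(y)^2\mathbf 1_{\{y\le z<x\}}d\Pi$, which vanishes at $\pm\infty$. Hence
$$\|v\|_\beta^2-\|u\|_\alpha^2=\|\psi\|_\beta^2-\|A\psi\|_\alpha^2\ge0. \tag{11}$$
If $\int\psi\beta=0$, then (9)–(11) give $\|\psi\|_\beta\le\|\psi-\Phi(0)\|_\beta\le C\|v\|_\beta$. So $\psi\mapsto v$ is bounded above and below on the functions of mean zero.

This map is also onto. Disintegration of $\Pi$ gives the Volterra form
$$V\psi(z)=\int_{-\infty}^z\frac{\vartheta(y,z)}{\nu(z)}\psi(y)\beta(y)\,dy,\qquad0\le\vartheta\le1. \tag{12}$$
For bounded $v$ supported in $[b,a]$, the Neumann series gives a locally bounded solution of $\psi=v+V\psi$ that vanishes below $b$. Above $a$ we have $\psi=V\psi$. As the kernel is nonnegative and $V1=1$, it follows that $|\psi|\le\sup_{[b,a]}|\psi|$ everywhere. The range is thus dense, and it is closed. By (11), $B$ is a contraction. In this construction $u$ vanishes below $b$, so (i) follows by approximation.

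Let $A_0,V_0$ be the operators of $\Pi_0$. From (5) and (3), $V_0=A_0$. Put $g=(A-A_0)\psi$, so that $\int g\alpha=0$. Then $u=g+G$, where $G=(V_0-V)\psi=\nu^{-1}\int_{-\infty}^\cdot\alpha g$. By (9), $\|G\|_\gamma\le C\|g\|_\alpha$.

The derivative $(\nu G^2)'=2\alpha gG+(\alpha-\beta)G^2$ is integrable. The limits of $\nu G^2$ at $\pm\infty$ are zero, because $\int\nu G^2(h+\rho)<\infty$ while $h+\rho$ is not integrable at either end. Consequently,
$$\|u\|_\alpha^2=\|g\|_\alpha^2+\|G\|_\beta^2.$$
So $\|Bv\|_\alpha$ is comparable to $\|(A-A_0)\psi\|_\alpha$. Since $(A-A_0)1=0$ and $\Delta=\|A-A_0\|_{\rm HS}^2$, summing over an orthonormal basis of mean-zero functions proves (ii).

By (11), $\|Bv\|_\alpha=\|v\|_\beta$ for some $v\ne0$ exactly when $\psi(y)=A\psi(x)$ holds $\Pi$-almost everywhere for some nonconstant $\psi$. Passing to level sets shows that this is decomposability. A compact operator attains its norm, so (iii) follows. ∎

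In particular, $\Pi_0$ has $B=0$ and is regular. For a regular flux, put
$$\delta=\det(I-B^*B)>0.$$
For a bounded interval $D$, a subscript $D$ denotes the compression of an operator to functions on $D$.

**Lemma 2.** *If $\Pi$ is regular and $D=(b,a)$, then $A_D$ is Hilbert–Schmidt, $\|A_D\|<1$, and*
$$\det(I-A_D^*A_D)\ge\delta\exp\Big(-\int_b^a\rho\Big).$$

*Proof.* The kernel of $A_0$ with respect to $\beta$ is bounded on $D^2$, so $A_D$ is Hilbert–Schmidt. By (12), $V_D$ is Hilbert–Schmidt and quasinilpotent on $L^2(D,\beta)$. Take $\psi$ supported in $D$, integrate the second identity in (10) over $D$, and use Lemma 1(i). This gives
$$I-A_D^*A_D=(I-V_D)^*(I-B_D^*B_D)(I-V_D)+R_D, \tag{13}$$
where $R_D\ge0$ has quadratic form $\nu(a)\Phi(a)^2$ and rank at most one. Hence $\|A_D\|<1$. Expanding (13) also shows that $V_D+V_D^*$ is of trace class.

Let $\Theta=(I-V_D)^*(I-V_D)$. The determinant is monotone on positive operators, and compression decreases singular values. Thus $\det(I-A_D^*A_D)\ge\delta\det\Theta$.

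For Hilbert–Schmidt operators $Y$ and $Y'$, the regularized determinant satisfies
$$\det\nolimits_2\{(I+Y)(I+Y')\}=\det\nolimits_2(I+Y)\det\nolimits_2(I+Y')\,e^{-\operatorname{tr}YY'}.$$
Moreover, $\det_2(I+Y)$ equals 1 if $Y$ is quasinilpotent, and equals $\det(I+Y)e^{-\operatorname{tr}Y}$ if $Y$ is of trace class; see Chapter 9 of Simon (2005). It follows that $\det\Theta=\exp\{-\operatorname{tr}(V_D+V_D^*)\}$.

Finally, compress $V_D+V_D^*$ to the step functions of a partition of $D$ into intervals $D_j$. By (12), the trace of this compression is at most $\sum_j\int_{D_j}\beta/\inf_{D_j}\nu$. As the mesh tends to zero, we obtain $\operatorname{tr}(V_D+V_D^*)\le\int_b^a\rho$. ∎

Next, for $g\in L^2(\alpha)$, $v\in L^2(\beta)$, and a collection of jumps, define
$$\xi(g)=\sum_ig(x_i)-\int ghN,\qquad\eta(v)=\sum_iv(y_i)-\int v\rho N.$$
These statistics are additive over jumps and do not depend on the pairing.

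**Lemma 3.** *For any flux and the jumps of one cycle, $\xi(g)$ and $\eta(v)$ have mean zero, and*
$$\nu_0\mathbb E\xi(g)^2=\|g\|_\alpha^2,\qquad\nu_0\mathbb E\eta(v)^2=\|v\|_\beta^2,\qquad\nu_0\mathbb E\xi(g)\eta(v)=\langle g,Bv\rangle_\alpha. \tag{14}$$
*Furthermore, $\mathbb P(N(z)\ge1)\ge\nu(z)/C$ for all $z$.*

*Proof.* For $F\in L^2(\Pi)$, the compensated sum
$$\sum_iF(x_i,y_i)-\int h(x)N(x)\int F(x,y)K(x,dy)\,dx$$
is a martingale evaluated at the end of the cycle. It has mean zero and variance $\nu_0^{-1}\int F^2d\Pi$. The choice $F=g(x)$ gives $\xi(g)$. Since $\sum_i\{\Phi(x_i)-\Phi(y_i)\}=\int\Phi'N$, the choice $F=\psi(y)-\Phi(x)$ gives $\eta(v)$, by (10). For the latter choice,
$$\int F\,K(x,dy)=u(x),\qquad\int F^2d\Pi=\|\psi\|_\beta^2-\|A\psi\|_\alpha^2+\|u\|_\alpha^2=\|v\|_\beta^2.$$
This proves (14).

Let $g=1/\nu$ between 0 and $z$, and $g=0$ elsewhere. By (3), $N(z)/\nu(z)-1/\nu_0=\pm\{\eta(g)-\xi(g)\}$. So $\mathbb EN(z)=\nu(z)/\nu_0$, and (4) and (14) give $\mathbb EN(z)^2\le C\nu(z)$. The Cauchy–Schwarz inequality completes the proof. ∎

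Let $\mathbb P_n$ be the law of $n$ cycles. Their *configuration* is the pair of sets $\omega=(\{x_i\},\{y_i\})$. Write $d\omega$ for Lebesgue measure on pairs of increasing sequences of equal length, and $\operatorname{per}$ for the permanent. The count in the next proof is a simple instance of counting Eulerian circuits.

**Lemma 4.** *Suppose that $\Pi$ has a transition density $k$. For every $n\geq1$, the likelihood ratio of $\omega$ with respect to the memoryless flux is*
$$L(\omega)=\operatorname{per}[k(x_i,y_j)]\big/\operatorname{per}[k_0(x_i,y_j)].$$
*For every measurable set $G$ of configurations,*
$$\mathbb E_n[L;G]=\int_{G\cap\{N(0)=n\}}w_-w_+\Big(\operatorname{per}\Big[k(x_i,y_j)\sqrt{\alpha(x_i)/\beta(y_j)}\Big]\Big)^2d\omega, \tag{15}$$
*where the integrand is zero if $\operatorname{per}[k]=0$, and*
$$w_-=\prod_{x_i<0}\frac{N(x_i)}{N(x_i)+1},\qquad w_+=\prod_{y_j>0}\frac{N(y_j-)}{N(y_j-)+1}.$$

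*Proof.* A sequence of $m$ jumps forms $n$ cycles when $y_i<x_{i+1}$ for $i<m$, $y_m<0<x_1$, and $N(0)=n$. Its density is then $e^{-\int hN}\prod_ih(x_i)k(x_i,y_i)$, which does not depend on the order.

Fix the set of pairs $(x_i,y_i)$. We count the cyclic orders in which each landing point lies below the next take-off point, by inserting the jumps in decreasing order of $x_i$. After the first, jump $i$ can be inserted behind exactly those jumps $j$ with $y_j<x_i<x_j$. There are $N(x_i)$ of them. Conversely, deleting the jump with the lowest take-off point preserves admissibility. Each cyclic order has $N(0)$ upcrossings of 0 at which it can be cut. Thus the unordered set of pairs has density
$$\mathbf 1_{\{N(0)=n\}}\;n\prod_{x_i\ne\max_jx_j}N(x_i)\;e^{-\int hN}\prod_ih(x_i)k(x_i,y_i). \tag{16}$$
Only the product of the $k(x_i,y_i)$ depends on the pairing. Summing over pairings replaces it by $\operatorname{per}[k]$, which gives $L$.

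Matching the take-off points in increasing order shows that there are $\prod_i\{N(x_i)+1\}$ pairings with all jumps downward. Hence
$$\operatorname{per}[k_0]=e^{-\int\rho N}\prod_i\rho(y_i)\{N(x_i)+1\}.$$
By (3), $e^{\int(\rho-h)N}=\prod_i\nu(x_i)/\nu(y_i)$. Multiplying the density of $\omega$ by $L$ therefore gives (15), with $w_-w_+$ replaced by
$$n\prod_{x_i\ne\max_jx_j}\frac{N(x_i)}{N(x_i)+1}.$$
Between 0 and the largest take-off point, $N$ moves from $n$ to 1 in unit steps. Telescoping shows that $n$ times the factors with $x_i>0$ equals $w_+$. ∎

The integral in (15) without the weights $w_\pm$ can be much too large. We now show that the weights compensate for this on an event of high probability.

**Lemma 5.** *If $\Pi$ is regular, then for all $\varepsilon\in(0,1)$, $M>0$, and integers $n_*\ge1$,*
$$\frac1{n_*}\sum_{n=1}^{n_*}\mathbb P_n(L>M)\le6\varepsilon+\frac{C_\varepsilon}{\delta M}.$$

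*Proof.* We claim that
$$\mathbb E_n\Big[w_-\exp\int_{-\infty}^0\frac{hN}{N+1}\Big]\le1,\qquad\mathbb E_n\Big[w_+\exp\int_0^\infty\frac{\rho N}{N+1}\Big]\le1. \tag{17}$$
The derivation of (16) shows that it is a subprobability density for any locally integrable hazard and any downward transition density. Separate from (16) the factor
$$e^{-\int_{-\infty}^0hN}\prod_{x_i<0}h(x_i)N(x_i)k(x_i,y_i).$$
What remains depends only on the jumps with $x_i>0$. It is (16) for the hazard $h\mathbf 1_{(0,\infty)}$, so its integral is at most 1.

Multiplying the separated factor by the first random variable in (17) replaces $N$ by $N^2/(N+1)$ throughout. Now $N(z)$ is determined by the jumps that take off above $z$. The new factor is therefore the likelihood of a marked point process, run downward from 0, with intensity $hN^2/(N+1)$ and mark density $k$. Its integral is at most 1, which proves the first bound.

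For the second, let $k^*(y,x)=\alpha(x)k(x,y)/\beta(y)$, a probability density in $x$. By (3),
$$e^{-\int hN}\prod_i h(x_i)k(x_i,y_i)=e^{-\int\rho N}\prod_i\rho(y_i)k^*(y_i,x_i).$$
Pairing the upward and downward steps of $N$ between the same two values gives $\prod_{x_i\ne\max}N(x_i)=\prod_{y_j\ne\min}N(y_j-)$. So (16) keeps its form under reflection of the line, with $(\rho,k^*)$ in place of $(h,k)$. The second bound follows from the argument for the first.

Choose $b<0<a$ with $\nu(a)=\nu(b)=\varepsilon\nu_0/n_*$, put $D=(b,a)$, and let $\varepsilon n_*\le n\le n_*$. The probability that $\omega$ is not contained in $D$ is at most $\mathbb E_n\{N(a)+N(b)\}\le2\varepsilon$. By Lemma 3, $N(z)$ dominates a binomial variable with parameters $n$ and $\nu(z)/C$. Hence $\mathbb E_n[1/(N(z)+1)]\le C/(n\nu(z))$, and (4) gives
$$\mathbb E_n\Big[\int_b^0\frac h{N+1}+\int_0^a\frac\rho{N+1}\Big]\le\frac C{\varepsilon^2}.$$
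Apply Markov's inequality to this bound and to (17). With probability at least $1-5\varepsilon$, the configuration lies in $D$ and
$$w_-w_+\le\varepsilon^{-2}e^{C/\varepsilon^3}\exp\Big(-\int_b^0h-\int_0^a\rho\Big)=C_\varepsilon n_*\exp\Big(-\int_b^a\rho\Big).$$
The equality uses (3). Call this event $G$; it does not depend on $n$.

The kernel $k\sqrt{\alpha/\beta}$ on $D^2$ represents $A_D$ in the unweighted $L^2$ spaces. Expanding its squared permanent according to the cycles $c$ of a permutation gives
$$\int_{\{\omega\subset D\}}\operatorname{per}^2d\omega=\sum_{m\ge0}\frac1{m!}\sum_{\pi\in S_m}\prod_{c\in\pi}\operatorname{tr}\big[(A_D^*A_D)^{|c|}\big]=\frac1{\det(I-A_D^*A_D)}.$$
The sets $\{N(0)=n\}$ are disjoint. So (15) and Lemma 2 yield $\sum_n\mathbb E_n[L;G]\le C_\varepsilon n_*/\delta$. Markov's inequality completes the proof, as the indices $n<\varepsilon n_*$ contribute at most $\varepsilon$ to the average. ∎

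## 4. Results

Let $P_T$ and $P_T^0$ be the laws of $\mathcal O_T$ under $\Pi$ and $\Pi_0$. We first pass from an average over numbers of cycles to every fixed $T$.

Extend the stationary process to negative times, and let $\sigma^-\le0<\sigma^+$ be the visits to level 0 on either side of time 0. Let $\ell^-$ and $\ell^+$ be the products of $k/k_0$ over the jumps in $(\sigma^-,0]$ and $(0,\sigma^+]$.

**Lemma 6.** *Let $\Pi$ be regular, $\varepsilon\in(0,1)$, $M\ge1$, and $T\ge1/\nu_0$. Then every event $F$ satisfies*
$$P_T(F)\le M^6P_T^0(F)+2r, \tag{18}$$
*where*
$$r=\mathbb E\min(\sigma^+/T,1)+\mathbb P(\ell^+>M)+\mathbb P(\ell^->M)+13\varepsilon+C_\varepsilon/(\delta M).$$

*Proof.* Let $\mathcal O_t'$ consist of the path before its first visit to 0, the configuration $\omega_t$ of the cycles completed in $[0,t]$, and the path from its last visit up to time $t$. If there is no visit, let $\mathcal O_t'$ be the whole path on $[0,t]$. Write $L_t$ for its likelihood ratio.

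The completed cycles have total duration $\int N/\mu$, which is a function of $\omega_t$. Fixing $t$ therefore imposes no further condition on their pairing or order. On $\{\sigma^+\le t\}$, it follows that $L_t$ is the product of $\ell^+$, $L(\omega_t)$, and the shift of $\ell^-$ by $t$. Here $L=1$ for the empty configuration.

Take $n_*=\lceil\nu_0T/\varepsilon\rceil\le2\nu_0T/\varepsilon$. The probability of more than $n_*$ visits to 0 in $[0,T]$ is at most $\varepsilon$. Cycle $n+1$ has mean length $1/\nu_0$ and is independent of the first $n$ cycles. Lemma 5, applied with $\varepsilon^2$, therefore gives
$$\frac1T\int_0^T\mathbb P(L(\omega_t)>M)\,dt\le\varepsilon+\frac1{\nu_0T}\sum_{n=1}^{n_*}\mathbb P_n(L>M)\le13\varepsilon+\frac{C_\varepsilon}{\delta M}.$$
Hence $T^{-1}\int_0^T\mathbb P(L_t>M^3)\,dt\le r$, and some $t\in(0,T)$ satisfies
$$\mathbb P(L_t>M^3)+\mathbb P(L_{T-t}>M^3)\le2r.$$

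Make the enlarged observation separately on $[0,t]$ and $[t,T]$. Both observations contain $X_t$, whose law is the same under the two fluxes. By the Markov property, their joint likelihood ratio is the product of the two ratios. It exceeds $M^6$ with probability at most $2r$. Since the pair determines $\mathcal O_T$, we obtain (18). ∎

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $\Pi$ is regular, then $P_T$ is contiguous to $P_T^0$. That is, along any sequence $T\to\infty$, $P_T^0(F_T)\to0$ implies that $P_T(F_T)\to0$.*

*(ii) If $\Pi$ is not regular, then the total variation distance between $P_T$ and $P_T^0$ tends to 1.*

*Proof.* For (i), let $T\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$ in (18).

For (ii), choose orthonormal bases $(g_i)$ of $L^2(\alpha)$ and $(v_i)$ of $L^2(\beta)$. The statistics $T^{-1/2}\xi(g_i)$ and $T^{-1/2}\eta(v_i)$, formed from the jumps in $[0,T]$, are functions of $\mathcal O_T$. By stationarity, the two incomplete cycles contribute $o_{\mathbb P}(1)$. By Lemma 3 and Anscombe's central limit theorem, the finite-dimensional laws converge to those of a centred Gaussian sequence with covariance operator
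$$\Sigma=\begin{pmatrix}I&B\\B^*&I\end{pmatrix}.$$
Under $\Pi_0$, the limit has covariance $I$.

By the Feldman–Hájek theorem (see Bogachev (1998)), the two Gaussian sequences have singular laws unless $\Sigma-I$ is Hilbert–Schmidt and $\Sigma$ is injective. By Lemma 1(iii), this exception is exactly regularity. So the distance between the finite-dimensional Gaussian marginals tends to 1 with the dimension. Total variation distance is lower semicontinuous under weak convergence, and (ii) follows. ∎

We do not claim contiguity in the opposite direction, or that (A2) is necessary. The direction in (i) suffices for the following impossibility result.

**Corollary 1.** *Fix $(\mu,\lambda,f)$ satisfying (A1) and (A2), and let $\hat\theta_T$ be real functions of $\mathcal O_T$.*

*(i) If $\hat\theta_T$ converges in probability to a constant under $\Pi_0$, then it converges to the same constant under every regular flux.*

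*(ii) In any case, at most countably many constants occur as limits in probability of $\hat\theta_T$ under regular fluxes.*

*Proof.* Part (i) is immediate. By (18), each regular flux has a constant $c>0$ such that $P_T(F_T)\to1$ implies that $\liminf P_T^0(F_T)\ge c$. For finitely many fluxes with distinct limits, the events that $\hat\theta_T$ is close to these limits are disjoint. So their constants sum to at most 1, which proves (ii). ∎

There are always many regular fluxes. Take
$$k(x,y)=k_0(x,y)+\phi(x)\chi(y)\beta(y),$$
where $\phi$ and $\chi$ are small continuous functions with compact supports, $\int\phi\alpha=\int\chi\beta=0$, and the support of $\chi$ lies to the left of that of $\phi$. Then $k\ge k_0/2$ and $\Delta<\infty$. The resulting $J$ is jointly continuous, as Fujii (2013) requires.

More generally, let $J$ belong to a regular flux and $J_0$ to the memoryless one. All the mixtures $(1-t)J+tJ_0$ are regular. By Corollary 1(ii), at a point where $J\ne J_0$ no estimator based on $\mathcal O_T$ is consistent on an interval of values of $t$, however short. Thus Fujii's Theorem 3 has no version that uses only the local time.

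Next we turn to Example 2, where $f$ determines $J$. For $\kappa>0$ and $R>1$, let $\mathcal J(\kappa,R)$ be the set of distribution functions of $Z$ such that $U=e^{-Z}$ has a density on $[0,1]$ with Hölder norm of order $\kappa$ at most $R$. The norm includes the supremum norm. If the path is observed, the empirical distribution function of the sizes has error $O_{\mathbb P}(T^{-1/2})$.

Logarithmic rates are familiar from deconvolution (Fan (1991)). Our lower bound must in addition exclude any gain from the hidden pairing. The moment recursion in the upper bound is classical for this model; see Borovkov and Vere-Jones (2000).

**Theorem 2.** *Consider the stationary process with $\mu=1$, $\lambda(x)=e^x$, and i.i.d. jump sizes, and put $r_T=(\log T)^{-\kappa-1}$. There are constants $c,C>0$, depending only on $\kappa$ and $R$, such that*
$$\liminf_{T\to\infty}\ \inf_{\hat J}\sup_{J\in\mathcal J(\kappa,R)}\mathbb P_J(\|\hat J-J\|_\infty\ge cr_T)>0, \tag{19}$$
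$$\lim_{T\to\infty}\ \inf_{\hat J}\sup_{J\in\mathcal J(\kappa,R)}\mathbb P_J(\|\hat J-J\|_\infty\ge Cr_T)=0. \tag{20}$$
*The infima are over all estimators based on $\mathcal O_T$.*

*Proof.* Constants now depend only on $\kappa$ and $R$. Put $M_j=\int e^{jx}f(x)\,dx$ and $\theta_j=\mathbb EU^j$. By (7) and Tonelli's theorem,
$$M_j=M_{j+1}\int_0^\infty e^{-jt}\bar J(t)\,dt.$$
We have $\bar J(t)\le Re^{-t}$ and $\mathbb EZ\ge1-\theta_1\ge1/(2R)$. Consequently,
$$f\le M_1=\frac1{\mathbb EZ}\le2R,\qquad M_{-1/2}\le(2R)^{3/2},\qquad M_{j+1}=\frac{jM_j}{1-\theta_j}\le(2R)^{j+1}j! \tag{21}$$
for integers $j\ge1$. In particular, the stationary laws are uniformly tight.

*Lower bound.* Let $J_0$ be the standard exponential law, so that $U$ is uniform and the flux is memoryless. Write $f_0$ for its stationary density. In the coordinates $s=e^x$ and $r=e^y$, its flux is $e^{-s}\,ds\,dr$ on $0<r<s$. The marginals are $se^{-s}\,ds$ and $e^{-r}\,dr$.

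Let $m=\lceil2\log_2T\rceil$. Divide $[1/4,1/3]$ into $m+2$ equal intervals. In each, place a copy $\phi_i$ of a fixed smooth nonnegative bump of height 1, rescaled in width. Put $q=c_1m^{-\kappa}\sum_it_i\phi_i$, where $\max|t_i|=1$ and the $t_i$ solve the $m+1$ homogeneous equations
$$\int q=0,\qquad\int_3^4w^jq(1/w)\,dw=0\quad(0\le j<m).$$
For small $c_1$, the density $1+q$ of $U$ defines some $J_1\in\mathcal J(\kappa,R)$. A bump with $|t_i|=1$ contributes mass of order $m^{-\kappa-1}$. Hence $\|J_1-J_0\|_\infty\ge2cr_T$ for a suitable $c>0$.

Using $J_1$ with the take-off measure $se^{-s}ds$ changes the landing density by
$$\zeta(r)=\int_r^\infty e^{-s}q(r/s)\,ds=r\int_3^4e^{-rw}q(1/w)\,dw.$$
Expand $e^{-rw}$ about $w=7/2$. The first $m$ terms integrate to zero, so
$$|\zeta(r)|\le C2^{-m}e^{-3r}\frac{r^{m+1}}{m!}\le C\varepsilon_me^{-2r},\qquad\varepsilon_m=(m+1)2^{-m}.$$
Since $\int_0^\infty\zeta=0$, the primitive $\bar\zeta(r)=\int_0^r\zeta$ is also bounded by $C\varepsilon_me^{-2r}$.

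We remove this change exactly. Let $\chi$ be a smooth probability density supported in $(0,1)$, and put
$$\Gamma(s,r)=e^s\frac\partial{\partial r}\{\bar\zeta(r)\chi(s-r)\}.$$
Then
$$\int_0^s\Gamma\,dr=0,\qquad\int_r^\infty e^{-s}\Gamma\,ds=\zeta(r),\qquad|\Gamma|\le C\varepsilon_me^{-s}.$$
For large $T$, the measure
$$\Pi_2=e^{-s}\{1+q(r/s)-\Gamma(s,r)\}\,ds\,dr$$
is therefore a flux with the same marginals as $\Pi_0$. Its density with respect to $\Pi_0$ tends to 1 uniformly. Since $q(r/s)$ vanishes for $r>s/3$,
$$\Delta=\iint_{r<s}\frac{e^{r-s}}s\{q(r/s)-\Gamma(s,r)\}^2\,dr\,ds\le C(m^{-2\kappa}+\varepsilon_m^2)\to0.$$

We apply Lemma 6 to $\Pi_2$, which varies with $T$. By Lemma 1, it is regular for large $T$, and $\delta\ge1-\|B\|_{\rm HS}^2\to1$. The path pieces on $[\sigma^-,0]$ and $[0,\sigma^+]$ have densities $\ell^-$ and $\ell^+$ with respect to their memoryless laws. For the former, this follows from the cycle formula, because $\nu_0$ is the same for both fluxes. Both densities tend to 1 almost surely under $\Pi_0$, so the laws converge in total variation by Scheffé's lemma. Thus $\sigma^+$ and $\ell^\pm$ are tight under $\Pi_2$. By (18), the law $P_T^2$ of $\mathcal O_T$ under $\Pi_2$ is contiguous to $P_T^0$.

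Let $f_1$ and $P_T^1$ correspond to $J_1$. By (21), $f_1$ is bounded by $2R$ and gives mass at least $1/2$ to a fixed compact interval. Hence $\int\min(f_0,f_1)\ge c_2>0$. Couple the stationary processes for $J_1$ and $\Pi_2$ so that they start together with probability at least $c_2$. While they agree, use the same jump times and couple the landing points maximally. The process with flux $\Pi_2$ makes $T$ jumps on average in $[0,T]$. So the probability of separation by time $T$ is at most $T\sup|\Gamma|\to0$.

It follows that $P_T^0(F_T)\to1$ implies that $\liminf P_T^1(F_T)\ge c_2$, along any sequence $T\to\infty$. Take $F_T=\{\|\hat J-J_0\|_\infty<cr_T\}$. On this event $\|\hat J-J_1\|_\infty>cr_T$. The two error probabilities thus cannot both tend to zero along any sequence, which proves (19).

*Upper bound.* Define
$$\hat M_j=\frac1T\int e^{jx}\Lambda_T(x)\,dx,\qquad\hat\theta_j=1-\frac{j\hat M_j}{\hat M_{j+1}},\qquad D_j=(1-\theta_j)\hat M_{j+1}-j\hat M_j.$$
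The generator maps $e^{jx}$ to $je^{jx}-(1-\theta_j)e^{(j+1)x}$. Hence $TD_j+e^{jX_T}-e^{jX_0}$ is a martingale in $T$, with variance at most $TM_{2j+1}$. By (21), $\mathbb ED_j^2\le C^j(j!)^2/T$ for $T\ge1$. Compensating the jumps in (1) similarly gives $\hat M_1\mathbb EZ\to1$ in probability, uniformly over the class.

Now let $m=\lfloor c_3\log T\rfloor$ with $c_3$ small. By Chebyshev's inequality, and since $\mathbb EZ\le R$, we have
$$\hat M_1\ge\frac1{2R},\qquad|D_j|\le j!\,T^{-1/3}\quad(1\le j\le2m)$$
with probability tending to 1 uniformly. On this event, $\hat M_{j+1}/j!\ge\hat M_j/(j-1)!-T^{-1/3}$. So $\hat M_{j+1}\ge j!/(4R)$ for large $T$, and
$$|\hat\theta_j-\theta_j|=|D_j|/\hat M_{j+1}\le4RT^{-1/3}\qquad(1\le j\le2m).$$

Let $F$ be the distribution function of $U$. Let $S_mF$ be the mean of the partial sums of degrees $0,\dots,m-1$ of its Legendre series on $[0,1]$. The operators $S_m$ are uniformly bounded on $C[0,1]$; see Section 2.4 of Dai and Xu (2013). The operator $W_m=2S_{2m}-S_m$ reproduces polynomials of degree at most $m$. Jackson's theorem therefore gives $\|W_mF-F\|_\infty\le Cm^{-\kappa-1}$.

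The polynomial $W_mF$ depends linearly on the numbers $\int_0^1t^{j-1}F(t)\,dt=(1-\theta_j)/j$, $1\le j\le2m$. Define $\hat F$ by replacing $\theta_j$ with $\hat\theta_j$. The coefficients of the Legendre polynomial of degree $l$ on $[0,1]$ have absolute sum at most $6^l$. Hence, on the same event,
$$\|\hat F-W_mF\|_\infty\le Cm^2\,36^m\,T^{-1/3}=o(r_T)$$
if $c_3$ is small enough. The estimator $\hat J(z)=1-\hat F(e^{-z})$ proves (20). ∎

## References

Azaïs, R. (2014). A recursive nonparametric estimator for the transition kernel of a piecewise-deterministic Markov process. *ESAIM Prob. Statist.* **18,** 726–749.

Azaïs, R. and Denis, S. (2025). Asymptotic analysis and practical evaluation of jump rate estimators in piecewise-deterministic Markov processes. Preprint, arXiv:2502.14621.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Prob. Theory Relat. Fields* **131,** 528–552.

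Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence, RI.

Borovkov, K. and Last, G. (2008). On level crossings for a general class of piecewise-deterministic Markov processes. *Adv. Appl. Prob.* **40,** 815–834.

Borovkov, K. and Vere-Jones, D. (2000). Explicit formulae for stationary distributions of stress release processes. *J. Appl. Prob.* **37,** 315–321.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18,** 38–62.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19,** 1257–1272.

Fujii, T. (2013). Nonparametric estimation for a class of piecewise-deterministic Markov processes. *J. Appl. Prob.* **50,** 931–942.

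Fujii, T. and Nishiyama, Y. (2012). Some problems in nonparametric inference for the stress release process related to the local time. *Ann. Inst. Statist. Math.* **64,** 991–1007.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint, arXiv:2503.14619.

Krell, N. and Schmisser, E. (2021). Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. *Bernoulli* **27,** 2362–2388.

Lambert, A. (2010). The contour of splitting trees is a Lévy process. *Ann. Prob.* **38,** 348–395.

Last, G. (2004). Ergodicity properties of stress release, repairable system and workload models. *Adv. Appl. Prob.* **36,** 471–498.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd edn. American Mathematical Society, Providence, RI.
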